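# Learning with Interactive Models beyond the Contraction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

When several deployed models jointly shape their training data, Repeated Risk Minimization (RRM) converges provided that a feedback strength $\rho$ is below one. Slightly above one, finding a stable point is PPAD-hard in general. We show that this barrier can be passed in three common settings if each model averages its old and retrained parameters. For any number of models, the iterates converge to a stable point when $\rho<4/\pi$ if the models shift a real-valued label, when $\rho<2/\sqrt3$ if arbitrary shifts are measured in total variation, and when $\rho<\sqrt2$ if each model has one parameter. All three constants are optimal for this method, already for two models. The retraining map may be expansive in these ranges, and there may be many stable points. We prove a dimension-free rate for the retraining residual, and linear convergence for almost every linear perturbation of the losses. We also extend the analysis to finite samples and gradient descent.

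**Keywords:** Performative Prediction, Distributional Shift, Fixed-Point Iteration.

## 1. Introduction

A deployed predictor can change the quantity that it predicts. Price forecasts move prices, and risk scores change outcomes. When several firms forecast in one market, each of them retrains on data that all of them have influenced. A basic question is how strong this feedback can be before retraining fails to settle.

Perdomo et al. (2020) studied this question for one model. Yuan and Gao (2022) considered two models with $\beta_i$-jointly smooth and $\gamma_i$-strongly convex losses over an $\epsilon$-Lipschitz distribution. Their main result (their Theorem 7) is that RRM converges linearly when
$$\epsilon(\beta_1^2+\beta_2^2)^{1/2}/\min\{\gamma_1,\gamma_2\}<1 .$$
Narang et al. (2023) proved linear convergence for $n$ models under the weaker condition
$$\rho:=\epsilon\Big(\sum\nolimits_{i=1}^n\beta_i^2/\gamma_i^2\Big)^{1/2}<1 . \tag{1}$$
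Mahrous and Di Pietro (2026) replaced $\rho$ by the spectral radius of a matrix of pairwise influences. Each of these conditions makes retraining a contraction.

Less is known without contraction. Anagnostides et al. (2026) showed that finding a $\delta$-stable point is PPAD-hard for $\rho=1+O(\delta)$. Farina and Perdomo (2026a,b) obtained stable *mixtures* for arbitrary feedback, and single stable models for $\rho\le1$. Piliouras and Yu (2023) found both convergence and chaos in a particular regression game. We seek convergence to a single stable point for fixed $\rho>1$, without a parametric or monotone response.

Our approach is related to a line of work on differential equations. Smith (1986) proved that bounded trajectories of a smooth area-contracting flow converge, and Li and Muldowney (1993, 1995) developed this generalization of Bendixson's criterion. We borrow their idea of transporting a surface spanned by a loop. Their convergence theorems use the closing lemma and give no rate. We prove a quantitative version for discrete iterations of maps that are only Lipschitz, and we show that retraining contracts areas well after it has stopped contracting lengths.

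Our contributions are the following.

- We prove that averaged RRM converges whenever $\rho<\chi$. Here $\chi=4/\pi$ for label shift, $\chi=2/\sqrt3$ for total variation, and $\chi=\sqrt2$ for scalar models. For scalar data, one-hot data or scalar models on a compact domain, the regularity hypotheses are those of Yuan and Gao.
- We give a dimension-free residual bound $O(T^{-1/p})$ with $1<p\le2$, and show that convergence is generically linear.
- We construct two-model examples showing that no value of $\chi$ can be increased, whatever the step sizes.
- We obtain the same thresholds for finite samples and for gradient descent.

Section 2 describes the setting, and Section 3 gives the main results. Sections 4 and 5 treat finite samples and gradient descent, and Section 6 concludes. Complete proofs are in the appendices.

## 2. Learning with Multiple Models over Decision-Dependent Distributions

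Model $i\in[n]$ has a loss $\ell_i$ and a parameter $\theta^i$ in a nonempty closed convex set $\Theta_i\subseteq\mathbb R^{m_i}$. We write $\theta=(\theta^1,\dots,\theta^n)\in\Theta=\prod_i\Theta_i\subseteq\mathbb R^N$, with $N\ge2$. Unmarked vector norms are Euclidean. Deploying $\theta$ induces a distribution $\mathcal D(\theta)$ on the data space $\mathcal Z$. The *retraining map* $G=(G_1,\dots,G_n)$ is
$$G_i(\theta)=\arg\min_{w^i\in\Theta_i}\mathbb E_{z\sim\mathcal D(\theta)}[\ell_i(z;w^i)] .$$
We extend $\mathcal D$ and $G$ to $\mathbb R^N$ by composing them with the projection $\Pi$ onto $\Theta$.

**Definition 1** *A point $\theta_{\rm DS}$ is a decision-dependent stable point if $G(\theta_{\rm DS})=\theta_{\rm DS}$. The residual of $\theta$ is $\|G(\theta)-\theta\|$.*

**Definition 2** *Starting from $\theta_0\in\Theta$, Averaged Repeated Risk Minimization (ARRM) with step sizes $\eta_t\in(0,1]$ sets*
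$$\theta^i_{t+1}=(1-\eta_t)\theta^i_t+\eta_tG_i(\theta_t)\qquad(i\in[n]).$$

This is the iteration of Mann (1953), and $\eta_t=1$ gives RRM. No model needs the loss or the parameters of another.

The following standard conditions hold throughout. The metric $\operatorname{dist}$ on $\mathcal Z$ is Euclidean, except in case (b) below.

**Assumption 1** *Each $\ell_i(z;\cdot)$ is $\gamma_i$-strongly convex. Its gradient $\nabla\ell_i(z;w^i)$ is $\beta_i$-Lipschitz in $w^i$ and in $z$. The distributions have finite first moments and finite risks, and*
$$W_1(\mathcal D(\theta),\mathcal D(\theta'))\le\epsilon\|\theta-\theta'\| .$$

We define $\rho$ by (1). For two models, it is at most the constant of Yuan and Gao.

**Definition 3** *The threshold $\chi$ is the value attached to any of the following cases that applies.*

| Case | Setting | $\chi$ |
|---|---|---|
| (a) | No further structure | $1$ |
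| (b) | Total variation | $2/\sqrt3$ |
| (c) | Label shift | $4/\pi$ |
| (d) | Scalar models: $m_i=1$ for all $i$ | $\sqrt2$ |

*In case (b), $\mathcal Z$ is arbitrary and $\operatorname{dist}(z,z')=\mathbb 1[z\ne z']$, so that $W_1$ is the total variation distance.*

*In case (c), $z=(x,y)\in\mathcal X\times\mathcal Y$ with $\mathcal Y\subseteq\mathbb R$ closed, the law of $x$ does not depend on $\theta$, and the conditional laws of $y$ satisfy*
$$\mathbb E_x\big[W_1(\mathcal D(\theta)|_x,\mathcal D(\theta')|_x)\big]\le\epsilon\|\theta-\theta'\| . \tag{2}$$

Sensitivity in total variation was used, for example, by Li and Wai (2024). After rescaling the metric, case (b) includes one-hot data with the Euclidean distance. Case (c) is a Lipschitz form of outcome performativity (Kim and Perdomo, 2023), and covers regression and binary classification. Condition (2) is in general stronger than the $W_1$ condition in Assumption 1, and the two coincide for scalar data. The models may have any dimension in cases (b) and (c).

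**Definition 4** *The map $G$ has planar gain $q$ if the two largest singular values of its Jacobian $DG$ satisfy $\sigma_1+\sigma_2\le2q$ almost everywhere on $\mathbb R^N$.*

## 3. Analysis on Averaged Repeated Risk Minimization over Data Distribution

We begin by bounding the planar gain.

**Theorem 5** *The map $G$ is $\rho$-Lipschitz and has planar gain $\rho/\chi$.*

The Lipschitz bound is due to Narang et al. (2023). The second bound says that, in cases (b)–(d), feedback cannot act at full strength in two orthogonal directions. The number $4/\pi$ is the projection constant of the Euclidean plane (Grünbaum, 1960). It appears because $W_1$ on the line is an $L^1$ distance. The proof is in Appendix B.1.

Our main result is the following.

**Theorem 6** *Let $\Theta$ be compact with diameter $R$, and let $G$ have planar gain $q<1$. In particular, one may take $q=\rho/\chi$ whenever $\rho<\chi$. Choose $p\in(1,2]$ such that*
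$$c:=2(p-1)(1-q)-(2-p)(\rho-1)>0 ;$$
*the choice $p=2$ is always allowed. Run ARRM from any $\theta_0\in\Theta$, with $\eta_t\le c/(6(1+\rho)^2)$ and $\sum_t\eta_t=\infty$.*

*(i) The iterates converge to a decision-dependent stable point $\theta_{\rm DS}$.*

*(ii) The residuals satisfy*
$$\sum_{t=0}^\infty\eta_t\|G(\theta_t)-\theta_t\|^p\le\frac{12(1+\rho)R^p}{c}.$$

*(iii) Let $q=\rho/\chi$, let the step size be constant, and replace each loss by $\ell_i(z;w^i)-\langle v^i,w^i\rangle$. For Lebesgue-almost every $v\in\mathbb R^N$ and every $\theta_0\in\Theta$, there are $C<\infty$ and $\lambda<1$ such that $\|\theta_T-\theta_{\rm DS}\|\le C\lambda^T$ for all $T$.*

With a constant step size, the smallest residual in $T$ rounds is $O(T^{-1/p})$. The bound has no dependence on the dimensions or the number of models beyond $\rho$, $q$ and $R$. For $\rho\ge1$, the condition on $p$ reads
$$p>1+\frac{\rho-1}{1+\rho-2q}.$$
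For example, label shift with $\rho=1.1$ gives $O(T^{-0.78})$. Part (i) can be applied from any round onward, so the choice $\eta_t=1/(t+1)$ converges without knowledge of any constant.

The theorem covers the earlier convergence regions. For $\rho<1$, Theorem 5 also gives the familiar contraction factor $1-\eta(1-\rho)$ for every constant step $\eta\le1$. Moreover, ARRM commutes with rescaling each model's parameters, and part (i) uses only that $G$ is Lipschitz with planar gain below one. A nonnegative matrix of spectral radius below one is diagonally similar to a matrix of spectral norm below one. Hence the condition of Mahrous and Di Pietro (2026) implies $q<1$ after rescaling.

**Proof sketch of Theorem 6.** The flow of $F(\theta)=G(\theta)-\theta$ shrinks areas exponentially. It follows that the circulation of $F$ around a loop is controlled by the component of $F$ perpendicular to the loop. We close a stretch of the ARRM path by a chord. The path is almost parallel to $F$, so its total residual is controlled by the chord alone, which gives (ii). A second application shows that the path cannot travel far and then return close to an earlier point, which gives (i). Part (iii) follows from an error bound that holds for almost every $v$. Appendices A and B.2 contain the full argument. □

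The thresholds are exact for ARRM.

**Theorem 7** *In each case of Definition 3 and for every $\rho>\chi$, there is a two-model instance with compact $\Theta$, $\beta_i=\gamma_i=1$ and a unique stable point, with the following property. For almost every $\theta_0$, no sequence of step sizes makes ARRM converge to that point. In case (c), the data can be taken to be scalar.*

The proof is in Appendix B.3. The next example explains the form of Theorem 6.

**Example 1** *Take two models with $\Theta_i=[-1,1]$ and $\ell_i(z;w)=(w-z)^2/2$. Let $\bar\theta=(\theta^1+\theta^2)/2$ and $\mathcal D(\theta)=\mathcal N(\psi(\bar\theta),1)$. Cases (c) and (d) apply, and $\rho$ is the Lipschitz constant of $\psi$ on $[-1,1]$.*

- For $\psi(u)=-\rho u$ with $\rho>1$, RRM oscillates whenever $\bar\theta_0\neq0$. Thus averaging is needed.
- For $\psi(u)=\rho u$ with $\rho>1$, there are three stable points. Thus $G$ is not a contraction in any metric.
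- For $\psi(u)=u-u^3/3$, convergence is sublinear. Thus "almost every" cannot be removed from (iii).
- For $\psi(u)=u+1/T$ and $\theta_0=0$, the residual equals $\sqrt2/T$ for $T$ rounds. Thus the exponent from (ii) approaches the best possible one for ARRM as $\rho\downarrow1$.

## 4. Analysis on Averaged Repeated Risk Minimization over Finite Sample

Suppose now that in round $t$ each model draws $S$ fresh independent examples from $\mathcal D(\theta_t)$. It uses its empirical risk minimizer in place of $G_i(\theta_t)$ in Definition 2. Assume that, for every $\theta$, the covariance of $\nabla\ell_i(z;G_i(\theta))$ under $z\sim\mathcal D(\theta)$ has trace at most $\nu_i^2$.

**Theorem 8** *Let $\Theta$ be compact with diameter $R$, let $\rho<\chi$, and put $M=(1+\rho)/(1-\rho/\chi)$. For a constant step size $\eta\le1/(3M(1+\rho))$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|G(\theta_t)-\theta_t\|^2\le\frac{12MR^2}{\eta T}+\frac{20M^2}{S}\sum_{i=1}^n\frac{\nu_i^2}{\gamma_i^2}.$$

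A uniformly chosen iterate therefore has expected residual at most $r$ after $O(r^{-2})$ rounds with $S=O(r^{-2})$. For comparison, Theorem 9 of Yuan and Gao (2022) reaches distance $r$ in logarithmically many rounds. It requires their constant to be below $1/2$, and uses on the order of $r^{-d}$ examples per round in data dimension $d$. The proof of Theorem 8 is in Appendix B.4.

## 5. Repeated Risk Minimization by Gradient Descent

Small gradient steps need no additional averaging. For $\Theta=\mathbb R^N$, consider
$$\theta^i_{t+1}=\theta^i_t-\frac{\eta}{\gamma_i}\,\mathbb E_{z\sim\mathcal D(\theta_t)}[\nabla\ell_i(z;\theta^i_t)] . \tag{3}$$

**Theorem 9** *Let $\Theta=\mathbb R^N$, let $G$ be bounded, and let $\rho<\chi$. Put $L=\rho+\max_i\beta_i/\gamma_i$. If $0<\eta\le(1-\rho/\chi)/(3L^2)$, then (3) converges to a stable point from every initialization. The convergence is linear for almost every perturbation $v$, in the sense of Theorem 6(iii).*

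Boundedness of $G$ takes the place of compactness. Without some such condition, a stable point need not exist for $\rho\ge1$. Replacing each $\gamma_i$ by $\min_j\gamma_j$ turns (3) into the unconstrained repeated gradient descent of Yuan and Gao (2022), and turns $\rho$ into their constant. Under the hypotheses above, their algorithm thus converges up to the threshold $\chi$ without modification. The proof is in Appendix B.5.

## 6. Conclusion

Averaged retraining converges as long as its planar gain is below one. This raises the admissible feedback strength from $1$ to $2/\sqrt3$, $4/\pi$ or $\sqrt2$, depending on the setting, and each constant is sharp for the method. For unrestricted Euclidean shifts and multidimensional models, its worst-case threshold remains $1$. We leave open the boundary $\rho=\chi$ in cases (b)–(d), and the optimal residual exponent for $1<\rho<\chi$.

## Appendix A. Iterations of Area-Contracting Fields

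In this appendix, $F:\mathbb R^N\to\mathbb R^N$ is any $L$-Lipschitz field such that, for some $p\in(1,2]$ and $c>0$,
$$(p-1)\langle e,DF\,e\rangle+\langle e',DF\,e'\rangle\le-c \tag{4}$$
almost everywhere, for all orthonormal $e,e'$. Adding (4) to its version with $e,e'$ exchanged shows that (4) also holds for $p=2$, with the same $c$. Put $M=2L/c$. Since $c\le pL$, we have $M\ge1$.

We write $\|u\wedge u'\|$ for the area of the parallelogram spanned by $u,u'$, and $|d\theta|$ for arc length. Integrands containing $\|F\|^{p-2}$ are set to zero where $F=0$.

**Lemma 10** *For every closed polygonal path $\Gamma$ and all 1-Lipschitz $f,g:\mathbb R^N\to\mathbb R$,*
$$\oint_\Gamma\|F\|^{p-2}\big(\langle F,d\theta\rangle-M\|F\wedge d\theta\|\big)\le0, \tag{5}$$
$$\Big|\oint_\Gamma f\,dg\Big|\le\frac1c\oint_\Gamma\|F\wedge d\theta\| . \tag{6}$$

**Proof.** Mollification preserves (4) and the Lipschitz constants. All the integrals are continuous under locally uniform convergence with bounded Lipschitz constants. We may therefore assume that $F,f,g$ are smooth.

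Let $\phi_t$ be the flow of $F$, and write $u_t=D\phi_t\,u$ for a transported tangent vector. For independent $u,u'$ and an orthonormal basis $e,e'$ of the span of $u_t,u'_t$,
$$\frac{d}{dt}\ln\|u_t\wedge u'_t\|=\langle e,DF\,e\rangle+\langle e',DF\,e'\rangle\le-c . \tag{7}$$
The vector $F_t:=F\circ\phi_t=D\phi_t\,F$ is itself transported.

Let $\omega$ be a smooth 1-form with bounded $d\omega$, and span $\Gamma$ by finitely many triangles. By (7), the areas of their images under $\phi_t$ tend to zero. Stokes' theorem gives $\oint_{\phi_t\Gamma}\omega\to0$. Applying Stokes' theorem to the cylinder $(t,s)\mapsto\phi_t(\Gamma(s))$ then gives
$$\Big|\oint_\Gamma\omega\Big|\le\oint\int_0^\infty|d\omega(F_t,u_t)|\,dt\,ds,\qquad u=\Gamma'(s). \tag{8}$$
If $F\wedge u=0$ initially, it remains zero, and the point contributes nothing.

For $\omega=f\,dg$ we have $|d\omega(F_t,u_t)|\le\|F_t\wedge u_t\|\le e^{-ct}\|F\wedge u\|$. This proves (6).

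Next take $\omega=\langle A,d\theta\rangle$, where $A=(\zeta+\|F\|^2)^{(p-2)/2}F$ and $\zeta>0$. Then $\|DA\|_{\rm op}\le L(\zeta+\|F\|^2)^{(p-2)/2}$. Hence $d\omega$ is bounded, and
$$|d\omega(F_t,u_t)|\le2L\|F_t\|^{p-2}\|F_t\wedge u_t\| .$$
With $e=F_t/\|F_t\|$, we have $\frac d{dt}\ln\|F_t\|=\langle e,DF\,e\rangle$. Together with the identity in (7) and condition (4), this yields
$$\frac d{dt}\ln\big(\|F_t\|^{p-2}\|F_t\wedge u_t\|\big)\le-c .$$
Substituting into (8) and letting $\zeta\to0$ proves (5). □

The next proof tests a loop against forms $f\,dg$ with Lipschitz $f,g$, as in the theory of metric currents (Ambrosio and Kirchheim, 2000). Its last step is the usual error-bound argument (Luo and Tseng, 1993).

**Lemma 11** *Let $\theta_{t+1}=\theta_t+\eta_tF(\theta_t)$ with $0<\eta_t\le1/(3ML)$. For $a\le t\le b$,*
$$\sum_{j=a}^{b-1}\eta_j\|F(\theta_j)\|^p\le6M\int_{[\theta_a,\theta_b]}\|F\|^{p-1}|d\theta|, \tag{9}$$
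$$\|\theta_t-\theta_b\|\le172M^3\|\theta_a-\theta_b\| . \tag{10}$$
*If the sequence is bounded and $\sum_t\eta_t=\infty$, it converges to a zero $\theta_*$ of $F$. If, in addition, the step size is constant and $\|\theta_t-\theta_*\|\le C\|F(\theta_t)\|$ for all large $t$, the convergence is linear.*

**Proof.** Assume $F(\theta_0)\ne0$, since otherwise the sequence is constant. On the edge $[\theta_j,\theta_{j+1}]$,
$$\|F-F(\theta_j)\|\le\|F(\theta_j)\|/(3M).$$
Thus $\|F\|\ge\frac23\|F(\theta_j)\|$ on this edge, and by induction $F$ never vanishes on the path. The angle $\alpha$ between $F$ and the edge is acute, with $\sin\alpha\le1/(3M)$. Hence $\cos\alpha-M\sin\alpha\ge1/2$.

*Step 1: an arc is controlled by its chord.* Let $X:[0,l]\to\mathbb R^N$ be the polygonal path through $\theta_a,\dots,\theta_b$, parametrized by arc length. For $u\le v$, let $\Gamma_{uv}$ be the arc $X[u,v]$ closed by its chord. The integrand of (5) is at least $\frac12\|F\|^{p-1}|d\theta|$ on the arc, and at least $-2M\|F\|^{p-1}|d\theta|$ on the chord. Therefore
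$$\int_{X[u,v]}\|F\|^{p-1}|d\theta|\le4M\int_{[X(u),X(v)]}\|F\|^{p-1}|d\theta| . \tag{11}$$
Edge $j$ contributes at least $\frac23\eta_j\|F(\theta_j)\|^p$ to the integral over the whole path, which proves (9). Both (9) and (11) also hold with $p=2$.

*Step 2: a short chord encloses little area.* Put $\delta=\|X(u)-X(v)\|$. We claim that $X$ is injective and that, for all 1-Lipschitz $f,g$,
$$\Big|\oint_{\Gamma_{uv}}f\,dg\Big|\le83M^3\delta^2 . \tag{12}$$
Let $r=\|F(X(u))\|>0$. By (11) with $p=2$ and Lipschitz continuity,
$$\frac r2\min\Big\{v-u,\frac r{2L}\Big\}\le4M\delta(r+L\delta).$$

If $r>32ML\delta$, the minimum is at most $16M\delta<r/(2L)$, and so $v-u\le16M\delta$. In particular, $\delta=0$ forces $u=v$. The loop has length at most $17M\delta$. Subtracting the constant $f(X(u))$ from $f$ bounds the integral in (12) by $(17M\delta)^2/4\le83M^3\delta^2$.

If $r\le32ML\delta$, then (6) and (11) bound that integral by
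$$\frac{(4M+1)\,\delta\,(r+L\delta)}c\le\frac{165M^2L}c\,\delta^2\le83M^3\delta^2 .$$

*Step 3: the path cannot double back.* Let $X(\tau)=\theta_t$ and $g(\theta)=\|\theta-\theta_t\|$. For $s\ge0$, define
$$\mu(s)=\min_{0\le u\le\tau\le v\le l}\big\{\|X(u)-X(v)\|+|g(X(v))-s|\big\},\qquad I(s)=\int_0^s\mu .$$
The function $\mu$ is 1-Lipschitz, and it is positive for $s>0$ because $X$ is injective. Let $f(\theta)$ be the smaller of $\mu(g(\theta))$ and the distance from $\theta$ to $X[0,\tau]$. Then $f$ is 1-Lipschitz and vanishes on $X[0,\tau]$. By the definition of $\mu$, it equals $\mu\circ g$ on $X[\tau,l]$.

Fix $s$, and let $(u,v)$ attain $\mu(s)$. Both $\delta$ and $|g(X(v))-s|$ are at most $\mu(s)$. The integral of $f\,dg$ over $X[u,v]$ equals $I(g(X(v)))$, which differs from $I(s)$ by at most $2\mu(s)^2$. The integral over the chord has absolute value at most $\delta^2$, since $f(X(u))=0$. Thus (12) gives
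$$I(s)\le K\mu(s)^2,\qquad K=86M^3 .$$
For $s>0$, it follows that $(\sqrt I)'=\mu/(2\sqrt I)\ge1/(2\sqrt K)$. Hence
$$\mu(s)\ge\sqrt{I(s)/K}\ge s/(2K).$$
At $s=\|\theta_b-\theta_t\|$, the pair $(u,v)=(0,l)$ shows that $\mu(s)\le\|\theta_a-\theta_b\|$. This proves (10).

*Step 4: convergence.* Let $\theta_*$ be an accumulation point of the bounded sequence. Letting $b\to\infty$ along a subsequence in (10) gives $\|\theta_t-\theta_*\|\le172M^3\|\theta_a-\theta_*\|$ for all $t\ge a$. Hence $\theta_t\to\theta_*$. By (9), $\sum_t\eta_t\|F(\theta_t)\|^p<\infty$, and so $F(\theta_*)=0$.

For a constant step size, put $E_t=\eta\sum_{j\ge t}\|F(\theta_j)\|^2$. For large $t$, inequality (9) with $p=2$ and $b\to\infty$ gives
$$E_t\le3ML\|\theta_t-\theta_*\|^2\le\frac{3MLC^2}{\eta}(E_t-E_{t+1}).$$
Thus $E_t$ decays geometrically, and so does $\|\theta_t-\theta_*\|^2\le C^2E_t/\eta$. □

## Appendix B. Proofs of the Theorems

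Put $\kappa=(\sum_i\beta_i^2/\gamma_i^2)^{1/2}$, so that $\rho=\epsilon\kappa$. For $w\in\Theta$, define
$$h_w(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}\big[(\gamma_i^{-1}\nabla\ell_i(z;w^i))_{i\in[n]}\big].$$
The integrand is $\kappa$-Lipschitz in $z$, so $h_w$ is $\rho$-Lipschitz. Likewise, its $i$-th block is $(\epsilon\beta_i/\gamma_i)$-Lipschitz.

### B.1 Proof of Theorem 5

**Lemma 12** *Fix $w\in\Theta$, $\theta\in\mathbb R^N$ and matrices $U,U'\in\mathbb R^{N\times2}$ with orthonormal columns. Let*
$$k(u)=U^{\rm T}\big(h_w(\theta)-h_w(\theta+U'u)\big),\qquad u\in\mathbb R^2 .$$
*The outward flux of $k$ through the boundary of any solid ellipse $E$ is at most $(2\rho/\chi)\operatorname{area}(E)$.*

**Proof.** Write $P_u=\mathcal D(\theta+U'u)$ and $b(z)=-U^{\rm T}(\gamma_i^{-1}\nabla\ell_i(z;w^i))_i$. Then $b$ is $\kappa$-Lipschitz, and $k(u)=\mathbb E_{P_u}b-\mathbb E_{P_0}b$. By the divergence theorem, it suffices to bound the divergence by $2\rho/\chi$ almost everywhere, either for $k$ or for Lipschitz fields approximating $k$ uniformly on $E$.

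*Case (a).* The field $k$ is $\rho$-Lipschitz, so $\operatorname{div}k\le2\rho$.

*Case (b).* The range of $b$ has diameter at most $\kappa$. Approximate $b$ uniformly by a function taking values $b_j$ from this range on the cells $A_j$ of a finite measurable partition. The resulting field has divergence $\sum_j\langle b_j,v_j\rangle$, where $v_j=\nabla_uP_u(A_j)$. These vectors sum to zero. By the total variation bound, the sum of any subset of them has norm at most $\epsilon$.

Rotate the $v_j$ by a right angle and arrange them in angular order. They form the edges of a possibly degenerate convex polygon $Q$, with outer normals along the $v_j$ and diameter at most $\epsilon$. Let $K$ be the convex hull of the $b_j$, and let $V$ denote mixed area. Then
$$\sum_j\langle b_j,v_j\rangle\le\sum_j\max_{a\in K}\langle a,v_j\rangle=2V(K,Q).$$

We use the following classical facts (Eggleston, 1958). Mixed area is monotone and Minkowski-linear in each argument, and $V(K,Q)^2\ge\operatorname{area}(K)\operatorname{area}(Q)$. Every planar set of diameter at most one lies in a body of constant width one. Such a body has perimeter $\pi$ and, by the Blaschke–Lebesgue theorem, area at least $(\pi-\sqrt3)/2$.

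Rescale so that $\epsilon=\kappa=1$, and enlarge $K$ and $Q$ to bodies of constant width one. Then $Q+(-Q)$ is the unit disc, whose mixed area with $K$ is half the perimeter of $K$. Hence
$$V(K,Q)=\frac\pi2-V(K,-Q)\le\frac\pi2-\frac{\pi-\sqrt3}2=\frac{\sqrt3}2 .$$
Undoing the scaling bounds the divergence by $\sqrt3\rho$.

*Case (c).* Extend $b(x,\cdot)$ to $\mathbb R$, linearly across the bounded gaps of $\mathcal Y$ and constantly across the unbounded ones. Put
$$\psi_u(x,s)=P_u(y>s\mid x)-P_0(y>s\mid x).$$
Integration by parts gives
$$k(u)=\mathbb E_x\int\partial_sb(x,s)\,\psi_u(x,s)\,ds,\qquad\|\partial_sb\|\le\kappa .$$
On the line, $W_1$ is the $L^1$ distance between distribution functions. So (2) gives $\|\psi_u-\psi_{u'}\|_{L^1}\le\epsilon\|u-u'\|$.

Approximate $\partial_sb$ uniformly by a function taking values $b_j$, with $\|b_j\|\le\kappa$, on the cells $A_j$ of a finite measurable partition. The resulting field has divergence $\sum_j\langle b_j,v_j\rangle$, where $v_j=\nabla_u\int_{A_j}\psi_u$. The $L^1$ bound gives $\sum_j|\langle v_j,e\rangle|\le\epsilon$ for every unit vector $e$. Averaging over the unit circle gives $\frac2\pi\sum_j\|v_j\|\le\epsilon$. The divergence is therefore at most $\pi\rho/2$.

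*Case (d).* Row $i$ of the Jacobian $J$ of $u\mapsto h_w(\theta+U'u)$ has norm at most $\epsilon\beta_i/\gamma_i$. Hence $\operatorname{div}k\le\|U\|_F\|J\|_F\le\sqrt2\rho$. □

We now prove Theorem 5. Let $w=G(\theta)$ and $w'=G(\theta')$. The optimality conditions of the individual models give $\langle h_w(\theta),w'-w\rangle\ge0$ and $\langle h_{w'}(\theta'),w'-w\rangle\le0$. By strong convexity,
$$\|w'-w\|^2\le\langle h_{w'}(\theta')-h_w(\theta'),w'-w\rangle\le\langle h_w(\theta)-h_w(\theta'),w'-w\rangle . \tag{13}$$
Thus $G$ is $\rho$-Lipschitz.

Suppose that $G$ is differentiable at $\theta$. If $\sigma_2=0$, then $\sigma_1+\sigma_2\le\rho\le2\rho/\chi$. Otherwise, choose singular vectors so that $DG(\theta)U'=U\Sigma$, with $\Sigma=\operatorname{diag}(\sigma_1,\sigma_2)$. Setting $\theta'=\theta+U'u$ in (13) gives
$$\langle k(u),\Sigma u\rangle\ge\|\Sigma u\|^2-o(\|u\|^2).$$
The ellipse $E_r=\{u:u^{\rm T}\Sigma u\le r^2\}$ has outer normal $\Sigma u/\|\Sigma u\|$. So the flux of $k$ through its boundary is at least the flux of $u\mapsto\Sigma u$, up to $o(r^2)$. The latter flux is $(\sigma_1+\sigma_2)\operatorname{area}(E_r)$. Applying Lemma 12 and letting $r\to0$ gives $\sigma_1+\sigma_2\le2\rho/\chi$. □

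### B.2 Proof of Theorem 6

Take $F(\theta)=G(\theta)-\theta$ and $L=1+\rho$. For orthonormal $e,e'$, Ky Fan's inequality gives $\langle e,DG\,e\rangle+\langle e',DG\,e'\rangle\le\sigma_1+\sigma_2$. Hence, almost everywhere,
$$\langle e,DF\,e\rangle+\langle e',DF\,e'\rangle\le-2(1-q),\qquad\langle e',DF\,e'\rangle\le\rho-1 .$$
Adding these inequalities with weights $p-1$ and $2-p$ gives (4). The step size bound is exactly $1/(3ML)$. The iterates and their chords lie in $\Theta$, where $\|F\|\le R$. Parts (i) and (ii) now follow from Lemma 11.

For (iii), the perturbation changes none of the constants. By Lemma 11, it suffices to prove an error bound near each stable point. Let $A(w,\theta)=(\mathbb E_{\mathcal D(\theta)}\nabla\ell_i(z;w^i))_i$ for the unperturbed losses. This map is Lipschitz in both arguments. Therefore the normal map (Robinson, 1992)
$$\Psi(u)=A(\Pi u,\Pi u)+u-\Pi u$$
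is Lipschitz from $\mathbb R^N$ to itself. Let $B$ be the set where $\Psi$ is not differentiable or has a singular Jacobian. By Rademacher's theorem and the area formula, $\Psi(B)$ has measure zero (Evans and Gariepy, 1992).

Fix $v\notin\Psi(B)$, and let $G$ and $F$ refer to the perturbed losses. For $\theta\in\Theta$, define the continuous map
$$u(\theta)=G(\theta)+v-A(G(\theta),\theta).$$
Optimality of $G(\theta)$ means that $\Pi u(\theta)=G(\theta)$. Consequently,
$$\|\Psi(u(\theta))-v\|=\|A(G(\theta),G(\theta))-A(G(\theta),\theta)\|\le\epsilon\Big(\sum\nolimits_i\beta_i^2\Big)^{1/2}\|F(\theta)\| .$$
At a stable point, $u_*=u(\theta_{\rm DS})$ satisfies $\Psi(u_*)=v$, so $D\Psi(u_*)$ exists and is invertible. Thus $\|u-u_*\|\le C_1\|\Psi(u)-v\|$ near $u_*$. For $\theta\in\Theta$ near $\theta_{\rm DS}$, we conclude that
$$\|\theta-\theta_{\rm DS}\|\le\|F(\theta)\|+\|\Pi u(\theta)-\Pi u_*\|\le C_2\|F(\theta)\| .\qquad\square$$

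### B.3 Proof of Theorem 7

For cases (a)–(c), we first give a 1-Lipschitz map $b:\mathcal Z\to\mathbb R^2$ and distributions $P_u$, indexed by $u\in\mathbb R^2$ with $\|u\|\le1/5$, such that
$$W_1(P_u,P_{u'})\le\|u-u'\|,\qquad\mathbb E_{P_u}b=u/\chi .$$

*Case (a).* Take $\mathcal Z=\mathbb R^2$ and $b(z)=z$, and let $P_u$ be the point mass at $u$.

*Case (b).* Take $\mathcal Z=\{1,2,3\}$ and planar unit vectors $e_1,e_2,e_3$ at mutual angles $2\pi/3$. Set $b(j)=e_j/\sqrt3$ and $P_u(j)=1/3+\langle e_j,u\rangle$. The total variation distance is $\max_j|\langle e_j,u-u'\rangle|$, and $\mathbb E_{P_u}b=\sqrt3u/2$.

*Case (c).* Take $\mathcal Z=[0,2\pi]$ and $b(z)=(\cos z-2/3,\ \sin z)$, and set
$$P_u(z>s)=\frac23-\frac s{6\pi}+\frac14\langle u,b'(s)\rangle\qquad(0\le s<2\pi).$$
This function takes values in $(0,1)$, and it decreases because $1/20<1/(6\pi)$. It therefore defines a distribution, with atoms at both endpoints. We have
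$$W_1(P_u,P_{u'})=\frac14\int_0^{2\pi}|\langle u-u',b'(s)\rangle|\,ds=\|u-u'\|,$$
$$\mathbb E_{P_u}b=b(0)+\int_0^{2\pi}b'(s)P_u(z>s)\,ds=\frac\pi4u .$$

Now let $q=\rho/\chi>1$. Let $O$ be the rotation by an angle $\varphi\in(0,\pi/2)$ with $q\cos\varphi>1$. Let $H(v)$ be the projection of $qOv$ onto the disc of radius $1/10$ about the origin.

In cases (a)–(c), let $\Theta_1=\Theta_2$ be the unit disc, and take
$$\ell_i(z;w)=\tfrac12\|w-b(z)\|^2,\qquad v=\tfrac12(\theta^1+\theta^2),\qquad\mathcal D(\theta)=P_{\chi H(v)} .$$
Then $G_1(\theta)=G_2(\theta)=H(v)$. In case (d), take $\Theta_i=[-1,1]$, $\ell_i(z;w)=\frac12(w-z_i)^2$ and $v=\theta$. Let $\mathcal D(\theta)$ be the point mass at $H(v)$, so that $G=H$.

In every case, Assumption 1 holds with $\beta_i=\gamma_i=1$ and $\epsilon=\rho/\sqrt2$. ARRM gives
$$v_{t+1}=(1-\eta_t)v_t+\eta_tH(v_t).$$
Since $H(v)$ is a positive multiple of $Ov$, the only stable point is $0$. Also $\langle H(v),v\rangle>0$ for $v\ne0$, so $v_0\ne0$ implies $v_t\ne0$ for all $t$. Whenever $\|v_t\|\le1/(10q)$, we have $\langle H(v_t),v_t\rangle\ge\|v_t\|^2$, and hence $\|v_{t+1}\|\ge\|v_t\|$. Thus $v_t$ cannot tend to zero unless $v_0=0$. □

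### B.4 Proof of Theorem 8

Take $F(\theta)=G(\theta)-\theta$, $L=1+\rho$, $p=2$ and $c=2(1-\rho/\chi)$, so that $M=2L/c$. Write the vector of empirical minimizers as $G(\theta_t)+\xi_t$. The argument for (13), with the empirical distributions in place of $\mathcal D(\theta')$, gives
$$\mathbb E\|\xi_t\|^2\le S^{-1}\sum\nolimits_i\nu_i^2/\gamma_i^2 .$$

Put $a_t=F(\theta_t)+\xi_t$. For $s\in[0,\eta]$, we have $\|F(\theta_t+sa_t)-a_t\|\le\|\xi_t\|+sL\|a_t\|$. So edge $t$ contributes to the integral in (5) at least
$$\eta\big((1-ML\eta)\|a_t\|^2-2M\|\xi_t\|\|a_t\|\big)\ge\eta\big(\tfrac13\|a_t\|^2-3M^2\|\xi_t\|^2\big).$$
The chord from $\theta_T$ to $\theta_0$ contributes at least $-2MR^2$. Hence
$$\sum_{t<T}\|a_t\|^2\le\frac{6MR^2}\eta+9M^2\sum_{t<T}\|\xi_t\|^2 .$$
The theorem follows from $\|F(\theta_t)\|^2\le2\|a_t\|^2+2\|\xi_t\|^2$ and $M\ge1$, by taking expectations. □

### B.5 Proof of Theorem 9

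Iteration (3) uses the $L$-Lipschitz field $F(\theta)=-h_\theta(\theta)$, whose zeros are the stable points. Strong convexity gives
$$\langle F(\theta')-F(\theta),\theta'-\theta\rangle\le-\|\theta'-\theta\|^2+\langle h_\theta(\theta)-h_\theta(\theta'),\theta'-\theta\rangle .$$
At a point of differentiability, put $U=U'=(e,e')$ and $\theta'=\theta+Uu$. Integrate over the circle $\|u\|=r$, apply Lemma 12, divide by $\pi r^3$, and let $r\to0$. This proves (4) with $p=2$ and $c=2(1-\rho/\chi)$. The step size bound is again $1/(3ML)$.

Since $h_{G(\theta)}(\theta)=0$, we have $\|h_0(\theta)\|\le B_0:=L\sup\|G\|$. Hence
$$\langle F(\theta),\theta\rangle\le-\|\theta\|^2+B_0\|\theta\|,\qquad\|F(\theta)\|\le L\|\theta\|+B_0 .$$
As $\eta L^2\le1/3$, it follows that $\|\theta_{t+1}\|^2\le(1-\eta)\|\theta_t\|^2+O(\|\theta_t\|+1)$. The iterates are therefore bounded, and Lemma 11 gives convergence.

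A perturbation $v$ moves $G_i$ by at most $\|v^i\|/\gamma_i$, so $G$ remains bounded. Here $\Pi$ is the identity, and the $i$-th block of the perturbed field is $(v^i-\Psi^i(\theta))/\gamma_i$, with $\Psi$ as in Appendix B.2. For $v\notin\Psi(B)$, this field has an invertible Jacobian at each of its zeros. The error bound in Lemma 11 follows, and the convergence is linear. □
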